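\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Watkins' Q-Learning under Zero-Sum Self-Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest way to learn in a game is to let each player run Q-learning with Boltzmann exploration and ignore the opponent. For zero-sum games, existing convergence proofs either need a high temperature or change the algorithm, by importance weighting or by adding a second iterate. We show that no change is needed. Our starting point is that a step-size indexed by a visit count is an importance weight computed from stale policies, so the unmodified algorithm can be analyzed as a min-max method with delays. With common polynomial step-sizes, we find that the mean dynamics can be unstable. With slightly faster decaying Robbins--Monro step-sizes and an explicit cooling schedule, we prove that in every episodic zero-sum Markov game the current policies converge almost surely, from any initialization, to an exact Markov perfect equilibrium. In every discounted game, the values and the averaged policies converge. In matrix games, harmonic step-sizes with a small constant give a polynomial last-iterate rate at any fixed temperature.
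\end{abstract}

\section{Introduction}
Independent Q-learning \cite{watkins,tan} is the standard baseline of multi-agent reinforcement learning. Each player keeps a table over its own actions and updates the entry it has just played. Doubts about this method in zero-sum games led to minimax-Q \cite{littman}, and it is a standard example of a learner that is \emph{rational} but not \emph{convergent} \cite{bowling}. The theory of Q-learning in such games has therefore concentrated on modified algorithms. Leslie and Collins \cite{leslie} divide the step-size by the probability of the played action; see also \cite{kaisers,leonardos}. Sayin et al.~\cite{sayin} reach Markov games by combining this weight with a value estimate on a slower timescale. Chen et al.~\cite{chen} obtain last-iterate rates using a separate policy iterate and an outer loop of value iteration, and Cai et al.~\cite{cai} do so with importance-weighted mirror descent. For the unmodified update, the guarantees we know of concern matrix games and require a sufficiently high temperature \cite{cms,bravo}. Whether Q-learning itself can reach a mixed Nash equilibrium of a general zero-sum game has, to our knowledge, remained open.

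We settle this question with an idea from the work of Adibi, Mitra, and Hassani on min-max optimization under delays \cite{adibi}. They treat stale information as a perturbation whose size is the product of the step-size, a Lipschitz constant, and the delay. They then average the perturbation out, or absorb it using strong monotonicity. Q-learning has no explicit delay, but its visit counts contain one.

\subsection{Summary of Main Results}
$\bullet$ In Section~\ref{sec:unstable}, we show that the step-size matters. For step-sizes $\nu^{-\omega}$ with $\omega<1$, where $\nu$ is the count of the played action, the mean dynamics are unstable in Rock--Paper--Scissors with duplicated actions.

$\bullet$ In Section~\ref{sec:delay}, we bound the error caused by stale counts. The delay is as long as the whole history, and action frequencies may tend to zero. Even so, the error can be made \emph{smaller than the temperature}; see Lemma~\ref{lem:error}.

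$\bullet$ In Section~\ref{sec:disc}, we treat discounted games. Theorem~\ref{thm:disc} proves that the values and the averaged policies converge to equilibrium. These are the conclusions of \cite{sayin}, obtained without importance weights, a second timescale, or irreducibility, and with a rate.

$\bullet$ Our main result is Theorem~\ref{thm:last} in Section~\ref{sec:last}. In every episodic zero-sum Markov game, \emph{the policies actually being played converge almost surely to an exact equilibrium}, namely the one of maximum entropy at each state. The parameters use no knowledge of the rewards or transitions.

$\bullet$ In Section~\ref{sec:harm}, we study step-sizes $c/\nu$ in matrix games. For every fixed temperature and all small $c$, Theorem~\ref{thm:harm} gives global convergence at a polynomial rate.

Table~\ref{tab} collects these results. We do not prove last-iterate convergence for discounted games, and our rate under cooling is only logarithmic.

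\section{Problem Setting}
\begin{table*}[t]
\caption{Results for Algorithm~\ref{alg} in self-play. Here $\nu$ counts plays of an action, $k$ counts visits to a state, $h$ is the layer, and $\ell_k=1+\log k$. The exponents $p,p_h$ are less than $1/4$. The last three rows hold almost surely, for any initial tables and any number of actions.}
\label{tab}
\centering
\begin{tabular}{l|lll}
\hline
Game & Step-size & Inverse temperature & Conclusion\\
\hline\hline
Matrix & $\nu^{-\omega}$, $\omega<1$ & fixed & mean dynamics can be unstable\\
Discounted & $1/(\nu\ell_\nu^{3/4})$ & $\ell_k^{p}$, $p>0$ & values and averaged policies converge at rate $(\log t)^{-p}$\\
Episodic & $1/(\nu\ell_\nu^{3/4})$ & $\ell_k^{p_h}$, $0<p_1<\dots<p_H$ & last iterate converges to an exact equilibrium\\
Matrix & $c/\nu$, $c$ small & fixed & last iterate reaches the logit equilibrium at rate $k^{-c/4}$\\
\hline
\end{tabular}
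\end{table*}

We first describe the game and the algorithm, then give an unstable example, and finally state our assumptions.

\textbf{The game.} There are finitely many states, and the two players have $m_1$ and $m_2$ actions. In state $s$ they choose $a$ and $b$ simultaneously and independently. Player~1 receives $r(s,a,b)\in[-1,1]$, player~2 receives $-r(s,a,b)$, and the next state is drawn from $P(\cdot|s,a,b)$. We call $s'$ a \emph{successor} of $s$ if $P(s'|s,a,b)>0$ for some $(a,b)$.

A \emph{discounted} game has a discount factor $\gamma<1$ and is played along one infinite trajectory. An \emph{episodic} game has $\gamma=1$ and layers $1,\dots,H$ of states. Successors of layer $h$ lie in layer $h+1$. After layer $H$ the continuation value is zero, and play restarts at a fixed state in layer~1. A \emph{matrix game} is an episodic game with one state.

By \cite{shapley}, the minimax value $V^*(s)$ is the value of the matrix
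$$A_s(a,b)=r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V^*(s'),$$
and playing a saddle point of $A_s$ at each $s$ is a Markov perfect equilibrium.

\textbf{Logit equilibria.} Let $\Psi(v)=\log\sum_a e^{v(a)}$ and let $\sm=\nabla\Psi$ be the softmax map. We write $\|\cdot\|$ for the maximum norm, and use the standard bounds
\begin{align}
&\Psi(v+d)\le\Psi(v)+\langle\sm(v),d\rangle+\tfrac12\|d\|^2,\label{eq:smooth}\\
&\|\log\sm(v+d)-\log\sm(v)\|\le2\|d\|.\label{eq:lip}
\end{align}
For a pair $z=(x,y)$ of mixed strategies, the entropy $\Ent$, the divergence $\KL$, and the $\ell_1$ norm are summed over the two players.

The logit equilibrium \cite{qre} $z^\beta=(x^\beta,y^\beta)$ of a matrix $A$ is the unique saddle point of $x^\top Ay+(\Ent(x)-\Ent(y))/\beta$. It satisfies $x^\beta=\sm(\beta Ay^\beta)$, $y^\beta=\sm(-\beta A^\top x^\beta)$, and
\begin{equation}
\beta\big(x^\top Ay^\beta-(x^\beta)^\top Ay\big)\le\Ent(z^\beta)-\Ent(z)\quad\forall z.\label{eq:qre}
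\end{equation}
Let $z^*=(x^*,y^*)$ be the unique saddle point of $A$ of maximum entropy. Taking $z=z^*$ in \eqref{eq:qre} gives $\Ent(z^\beta)\ge\Ent(z^*)$. Also by \eqref{eq:qre}, every limit point of $z^\beta$ as $\beta\to\infty$ is a saddle point of $A$. Hence
\begin{equation}
\lim_{\beta\to\infty}\Ent(z^\beta)=\Ent(z^*).\label{eq:ent}
\end{equation}

\begin{algorithm}[t]
\caption{Q-learning with Boltzmann exploration}\label{alg}
\begin{algorithmic}[1]
\Require Any table $Q$; step-sizes $\alpha_\nu\in(0,1]$; inverse temperatures $\beta_k(s)$.
\For{$t=1,2,\dots$}
\State Observe $s$. Suppose this is the $k$-th visit to $s$.
\State Play $a\sim\sm(\beta_k(s)Q(s,\cdot))$. Suppose this is the $\nu$-th play of $a$ at $s$.
\State Observe own reward $r$ and the next state $s'$.
\State $g\gets r+\gamma\max_{a'}Q(s',a')$ \ ($g\gets r$ in layer $H$).
\State $Q(s,a)\gets(1-\alpha_\nu)Q(s,a)+\alpha_\nu g$.
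\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{The learning model.} Both players run Algorithm~\ref{alg}. Player~1 has table $Q$ and policy $x$, and player~2 has table $R$ and policy $y$. Neither observes the other's actions. All entries and targets stay in $[-G,G]$, where $G$ is the largest initial magnitude plus $1/(1-\gamma)$ or $H$. We ask two questions.
\begin{itemize}
\item Can the temperature be lowered to zero so that this algorithm converges to a mixed equilibrium?
\item Which step-sizes make up for the unequal frequencies at which the entries are updated?
\end{itemize}

\subsection{Instability under Polynomial Step-Sizes}\label{sec:unstable}
In single-agent problems, the usual recommendation is $\alpha_\nu=\nu^{-\omega}$ with $\omega<1$ \cite{evendar}. Consider a matrix game at a fixed $\beta$. If play settles at $z^\beta$, the count of action $a$ after $k$ rounds is about $kx^\beta(a)$. The mean update is then $k^{-\omega}$ times the vector field
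\begin{equation}
\begin{aligned}
\dot Q(a)&=x(a)\,x^\beta(a)^{-\omega}\,(Ay-Q)(a),\\
\dot R(b)&=y(b)\,y^\beta(b)^{-\omega}\,(-A^\top x-R)(b),
\end{aligned}\label{eq:ode}
\end{equation}
where $x=\sm(\beta Q)$ and $y=\sm(\beta R)$. The following statement about \eqref{eq:ode} serves only as motivation.

\begin{proposition}\label{prop}
For every $\omega\in(0,1)$ there is a matrix game in which, for all large $\beta$, the rest point $(Ay^\beta,-A^\top x^\beta)$ of \eqref{eq:ode} is linearly unstable.
\end{proposition}
\begin{proof}
Give each player one Rock, $M$ Papers, and $M$ Scissors. By uniqueness, $x^\beta=y^\beta$ and copies have equal probability. Let $X_i$ be the total probability of type $i$ and $\pi_i$ the probability of one copy. Let $A_0$ be the skew-symmetric $3\times3$ payoff matrix, $\Sigma=\diag(X)-XX^\top$, and $q=\beta A_0X$.

Perturbations that are constant on copies and satisfy $\delta R=-\delta Q$ form an invariant subspace of the Jacobian. On it, the Jacobian is $-\diag(\pi_i^{1-\omega})(I+\beta A_0\Sigma)$, whose trace is $\sum_i\pi_i^{1-\omega}(X_iq_i-1)$. Since $q_i-\log\pi_i$ is constant in $i$ and $X^\top q=0$, we have $q_i=\log\pi_i-\sum_jX_j\log\pi_j$. As $\beta\to\infty$, $X$ tends to the uniform vector, so the trace tends to
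$$3^{\omega-1}\Big[\tfrac29\log M-1-2M^{\omega-1}\big(1+\tfrac19\log M\big)\Big].$$
This is positive for large $M$.
\end{proof}

We therefore work with step-sizes that decay at least as fast as $1/\nu$. Throughout, $\ell_k=1+\log k$.

\begin{Assumption}\label{as:form}
Both players use
$$\alpha_\nu=\frac{c}{\nu\,\ell_\nu^{\theta}},\qquad\beta_k(s)=\beta_0\,\ell_k^{p_s},$$
where $c\in(0,1]$, $\beta_0\ge1$, and $\theta,p_s\in[0,1)$.\footnote{A smaller $\beta_0$ amounts to scaling down the rewards and the tables.}
\end{Assumption}

\begin{Assumption}\label{as:slow}
For all $s$, we have $p_s<\min\{\theta/3,\,1-\theta\}$.
\end{Assumption}

For example, $\theta=3/4$ allows any $p_s<1/4$. These step-sizes satisfy the Robbins--Monro conditions $\sum\alpha_\nu=\infty$ and $\sum\alpha_\nu^2<\infty$.

\section{Analysis of the Delay-Induced Error}\label{sec:delay}
Fix a state $s$, and let $t_k$ be the time of its $k$-th visit. Let $Q_k,R_k$ be the rows of the tables at $s$ just before that visit. Let $x_k,y_k$ be the policies and $\beta_k=\beta_k(s)$. Define $\nu_k(a)$ as one plus the number of earlier plays of $a$ at $s$, and put
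$$c_k=k\alpha_k=c\,\ell_k^{-\theta}.$$
Finally, let $u_k(a)$ be the expected target of player~1, given the past and given that it plays $a$ at this visit.

Assumption~\ref{as:form} is in force from now on. All statements hold almost surely on the event that $s$ is visited infinitely often. The constants $K,K_1,K_2$ depend only on $G,m_1,m_2$. The symbols $O(\cdot)$ and $o(\cdot)$, and the phrase ``for large $k$'', may depend on the sample path and on all parameters.

\textbf{Key Insight and Plan.} The importance-weighted method of \cite{leslie} uses the step-size $\alpha_k/x_k(a)$. Algorithm~\ref{alg} uses $\alpha_{\nu_k(a)}$, and we will see that
$$\alpha_{\nu_k(a)}\approx\frac{\alpha_k}{\frac1k\sum_{j\le k}x_j(a)}.$$
This is the same weight with a stale policy in the denominator, and the delay is of order $k$. In \cite{adibi}, the effect of a delay is governed by its product with the step-size, which here is $c_k$. This quantity diverges in Proposition~\ref{prop}, but Assumption~\ref{as:form} makes it small. We first control the counts, then the movement of the policy over the delay, and then the error.

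\begin{lemma}\label{lem:count}
For large $k$ and all $a$,
$$\Big|\nu_k(a)-\sum_{j\le k}x_j(a)\Big|\le k^{2/3},\qquad\log\frac{k}{\nu_k(a)}\le K_1\beta_k.$$
Moreover, every successor of $s$ is visited at least $k^{1-o(1)}$ times before $t_k$.
\end{lemma}
\begin{proof}
For $j\le k$, we have $x_j(a)\ge e^{-2G\beta_k}/m_1$. This lower bound is $k^{-o(1)}$, because $\beta_k=o(\log k)$. The first claim follows from Azuma's inequality and the Borel--Cantelli lemma. It gives $\nu_k(a)\ge ke^{-2G\beta_k}/(2m_1)$, which is the second claim. At each of the first $k$ visits, a given successor is entered with conditional probability at least $k^{-o(1)}$. The same concentration argument gives the last claim.
\end{proof}

\begin{lemma}\label{lem:move}
For large $k$, all $j\in[\sqrt k,k]$, and all $a$,
$$\Big|\log\frac{x_j(a)}{x_k(a)}\Big|\le K_2c_k\beta_k\Big(\beta_k+\log\frac kj\Big).$$
\end{lemma}
\begin{proof}
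Between visits $j$ and $k$, entry $a$ is updated with the step-sizes $\alpha_\nu$ for $\nu_j(a)\le\nu<\nu_k(a)$. Each update moves it by at most $2G\alpha_\nu$. By Lemma~\ref{lem:count}, these indices exceed $k^{1/4}$, so $\alpha_\nu\le4c_k/\nu$. Therefore
\begin{align*}
|Q_k(a)-Q_j(a)|&\le8Gc_k\big(1+\log(k/\nu_j(a))\big)\\
&\le8Gc_k\big(1+K_1\beta_k+\log(k/j)\big).
\end{align*}
Also, $\beta_k-\beta_j\le\beta_k\log(k/j)/\ell_k$, and $1/\ell_k\le c_k$ for large $k$. Now apply \eqref{eq:lip}, using $\|\beta_kQ_k-\beta_jQ_j\|\le\beta_k\|Q_k-Q_j\|+G(\beta_k-\beta_j)$.
\end{proof}

The next lemma writes Q-learning as a synchronous, noiseless recursion with a small perturbation.

\begin{lemma}\label{lem:error}
There is a constant $K\ge1$ with the following property. If $c_k\beta_k^2\le1/K$ for large $k$, then there are vectors $\tilde Q_k=Q_k+O(k^{-1/4})$ such that
\begin{align}
\tilde Q_{k+1}&=\tilde Q_k+\alpha_k(u_k-\tilde Q_k+e_k),\label{eq:sync}\\
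\|e_k\|&\le Kc_k\beta_k^2\,\|u_k-Q_k\|+O(k^{-1/4}).\label{eq:err}
\end{align}
In particular, Assumption~\ref{as:slow} gives $\|e_k\|=o(1/\beta_k)$.
\end{lemma}
\begin{proof}
Fix $a$ and omit it from the notation. The update is
$$Q_{k+1}=Q_k+\alpha_k\kappa_k(u_k-Q_k)+M_k,$$
where $M_k$ is a martingale difference with $|M_k|\le4G/\nu_k$, and
$$\kappa_k=\frac{x_k\alpha_{\nu_k}}{\alpha_k}=\frac{kx_k}{\nu_k}\Big(\frac{\ell_k}{\ell_{\nu_k}}\Big)^{\theta}.$$

We first bound $\kappa_k$. Put $\eta=K_2c_k\beta_k$. Taking $K\ge2K_2$, we have $\eta\le\eta\beta_k\le1/2$. By Lemma~\ref{lem:move}, for $j\in[\sqrt k,k]$,
$$e^{-\eta\beta_k}(j/k)^\eta\le x_j/x_k\le e^{\eta\beta_k}(k/j)^\eta.$$
Comparison with integrals gives
$$\sum_{j\le k}\Big(\frac jk\Big)^\eta\ge\frac{k}{1+\eta},\qquad\sum_{j\le k}\Big(\frac kj\Big)^\eta\le\frac{k}{1-\eta}.$$
Since $x_k\ge k^{-o(1)}$, the terms with $j<\sqrt k$ and the deviation $k^{2/3}$ in Lemma~\ref{lem:count} change $\nu_k/(kx_k)$ by at most $k^{-1/4}$ in total. Hence
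$$e^{-2\eta\beta_k}-k^{-1/4}\le\frac{\nu_k}{kx_k}\le e^{3\eta\beta_k}+k^{-1/4}.$$
Lemma~\ref{lem:count} also gives $\ell_k/\ell_{\nu_k}=1+O(\beta_k/\ell_k)$. Both $k^{-1/4}$ and $\beta_k/\ell_k$ are $o(c_k\beta_k^2)$. Thus, for a suitable $K$ and large $k$,
$$|\kappa_k-1|\le Kc_k\beta_k^2.$$

We now remove the noise. The martingale $\sum_kk^{1/4}M_k\mathbf 1\{\nu_k\ge k^{4/5}\}$ is bounded in $L^2$, so it converges. The indicator equals one for large $k$. Summation by parts then shows that $T_k=\sum_{j\ge k}M_j$ exists and is $O(k^{-1/4})$. The sequence $\tilde Q_k=Q_k+T_k$ satisfies \eqref{eq:sync} with
$$e_k=(\kappa_k-1)(u_k-Q_k)+T_k,$$
which proves \eqref{eq:err}. Finally, $3p_s<\theta$ gives $c_k\beta_k^3\to0$.
\end{proof}

Define $\tilde R_k$ in the same way for player~2. Put $\tilde x_k=\sm(\beta_k\tilde Q_k)$, $\tilde y_k=\sm(\beta_k\tilde R_k)$, and $\tilde z_k=(\tilde x_k,\tilde y_k)$. By \eqref{eq:lip}, the played pair $z_k=(x_k,y_k)$ satisfies
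\begin{equation}
\|\tilde z_k-z_k\|_1=O(\beta_kk^{-1/4})=o(1/\beta_k).\label{eq:tilde}
\end{equation}
The remaining arguments are deterministic.

\textbf{Discussion.} The fact that count-based step-sizes such as $1/(\nu\log\nu)$ equalize the rates of asynchronous stochastic approximation goes back to Borkar \cite{borkar}. His theory assumes that every entry is updated a positive fraction of the time. That holds at a fixed temperature, but fails under cooling. Cooling also makes the entropy term that stabilizes the game vanish. What we need, and what \eqref{eq:err} provides, is an error that vanishes faster than this term.

\section{Analysis of Q-Learning for Discounted Games}\label{sec:disc}
We first prove a bound at a single state that holds for both kinds of games. With $Q^t,R^t$ the tables at time $t$, define the value errors
\begin{align*}
\Delta_1^t(s)&=\max_aQ^t(s,a)-V^*(s),\\
\Delta_2^t(s)&=\max_bR^t(s,b)+V^*(s).
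\end{align*}
We track underestimation and the failure of the zero-sum property separately:
$$D^-_t=\max\{0,-\Delta_1^t,-\Delta_2^t\},\quad D^+_t=\max\{0,\Delta_1^t+\Delta_2^t\}.$$
Note that $|\Delta_i^t|\le D_t^-+D_t^+$.

For our fixed state $s$, let $d_k^\pm$ be the maximum of $D^\pm_{t_k}(s')$ over the successors $s'$ of $s$, or zero if there are none. Let $v_k$ be the analogue of $u_k$ for player~2. Then
\begin{equation}
\begin{aligned}
u_k(a)&=(A_sy_k)(a)+\gamma\,\mathbb E[\Delta_1^{t_k}(s')\mid a,\,b\sim y_k],\\
v_k(b)&=-(A_s^\top x_k)(b)+\gamma\,\mathbb E[\Delta_2^{t_k}(s')\mid b,\,a\sim x_k].
\end{aligned}\label{eq:uv}
\end{equation}

Only recent visits matter. Define the window
$$W_k=\big\{j:\ k\exp(-\ell_k^{(1+\theta)/2})\le j<k\big\}.$$
Uniformly over $j\in W_k$, we have $\ell_j/\ell_k\to1$ and $\beta_j/\beta_k\to1$.

\begin{lemma}\label{lem:window}
Suppose $\theta>0$. Let $w_k$ be bounded and $d_k\ge0$, and suppose $w_{k+1}\le(1-\alpha_k)w_k+\alpha_kd_k$ for large $k$. Then $w_k\le\max_{j\in W_k}d_j+o(1/\ell_k)$.
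\end{lemma}
\begin{proof}
Unroll the recursion over $W_k$. The initial term has weight at most $\exp(-\sum_{j\in W_k}\alpha_j)$, and
$$\sum_{j\in W_k}\alpha_j\ge c_k\big(\ell_k^{(1+\theta)/2}-1\big)\ge c\,\ell_k^{(1-\theta)/2}-1.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:stage}
Suppose Assumptions~\ref{as:form} and \ref{as:slow} hold, and let $\Lambda=\log(m_1m_2)$. Then
\begin{align}
D^-_{t_k}(s)&\le\gamma\max_{j\in W_k}d_j^-+o(1/\beta_k),\label{eq:minus}\\
D^+_{t_k}(s)&\le\gamma\max_{j\in W_k}d_j^++(\Lambda+o(1))/\beta_k.\label{eq:plus}
\end{align}
\end{lemma}
\begin{proof}
Let $x^*$ be an optimal strategy for $A_s$, and put $w_k=V^*(s)-\langle x^*,\tilde Q_k\rangle$. By \eqref{eq:uv}, $\langle x^*,u_k\rangle\ge V^*(s)-\gamma d_k^-$. So \eqref{eq:sync} gives
$$w_{k+1}\le(1-\alpha_k)w_k+\alpha_k(\gamma d_k^-+\|e_k\|).$$
Also, $-\Delta_1^{t_k}(s)\le w_k+O(k^{-1/4})$. Lemma~\ref{lem:window}, and the same argument for player~2, yield \eqref{eq:minus}.

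For \eqref{eq:plus}, put $L_k=(\Psi(\beta_k\tilde Q_k)+\Psi(\beta_k\tilde R_k))/\beta_k$. Then
\begin{align*}
L_k&=\langle\tilde x_k,\tilde Q_k\rangle+\langle\tilde y_k,\tilde R_k\rangle+\Ent(\tilde z_k)/\beta_k,\\
L_k&\ge\max_a\tilde Q_k(a)+\max_b\tilde R_k(b).
\end{align*}
The map $\beta\mapsto\Psi(\beta v)/\beta$ is nonincreasing. Together with \eqref{eq:smooth} and \eqref{eq:sync}, this gives
\begin{align*}
L_{k+1}\le{}&(1-\alpha_k)L_k+\alpha_k\big(\langle\tilde x_k,u_k\rangle+\langle\tilde y_k,v_k\rangle\big)\\
&+\alpha_k(\Lambda+o(1))/\beta_k+O(\beta_k\alpha_k^2).
\end{align*}
The last term is $o(\alpha_k/\beta_k)$. By \eqref{eq:tilde}, we may replace $\tilde z_k$ by $z_k$ in the inner products. The terms involving $A_s$ in \eqref{eq:uv} then cancel, leaving $\langle x_k,u_k\rangle+\langle y_k,v_k\rangle\le\gamma d_k^+$. Apply Lemma~\ref{lem:window}.
\end{proof}

Let $\mathcal S_\infty$ be the set of states visited infinitely often. By Lemma~\ref{lem:count}, it is closed under successors, so it defines a subgame. It contains all states whenever each state can be reached from every other under \emph{some} choice of actions.

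Each player can record an average of its own policies at $s$. For player~1 this is $\bar x_1=x_1$ and $\bar x_{k+1}=(1-\alpha_k)\bar x_k+\alpha_kx_k$, and $\bar y_k$ is defined likewise. These averages do not affect play.

\begin{theorem}\label{thm:disc}
Consider a discounted game. Suppose Assumptions~\ref{as:form} and \ref{as:slow} hold with $p_s=p>0$ for all $s$. Put
$$\varepsilon_t=\frac{\log(m_1m_2)}{(1-\gamma)\beta_0(1+\log t)^p}.$$
Then, almost surely, for all $s\in\mathcal S_\infty$ and $i\in\{1,2\}$,
$$|\Delta_i^t(s)|\le\varepsilon_t+o(\ell_t^{-p}).$$
Moreover, starting from any $s\in\mathcal S_\infty$, a best response to either player's averaged policy at time $t$ earns at most $\varepsilon_t/(1-\gamma)+o(\ell_t^{-p})$ more than the responder's minimax value.
\end{theorem}
\begin{proof}
Let $n_t(s)$ be the number of visits to $s$ before time $t$. The trajectory eventually stays in $\mathcal S_\infty$ and returns to each of its states. So any two states of $\mathcal S_\infty$ are joined by a chain of successors. At each time $t$, some state of $\mathcal S_\infty$ has $n_t(s)=\Omega(t)$. Applying Lemma~\ref{lem:count} along the chains gives $\log n_t(s)/\log t\to1$ for every $s\in\mathcal S_\infty$.

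Put $B_t^\pm=\beta_0\ell_t^p\max_{s\in\mathcal S_\infty}D_t^\pm(s)$. Given $s$ and $t$, let $k=n_t(s)+1$, so that $D_t^\pm(s)=D_{t_k}^\pm(s)$. For $j\in W_k$, we have $t_j<t$, and $\ell_{t_j}/\ell_t\to1$ uniformly. Thus \eqref{eq:plus} gives
$$B_t^+\le(\gamma+o(1))\max_{\sqrt t\le t'<t}B_{t'}^++\Lambda+o(1).$$
This recursion is of the type used for delayed methods in \cite{gop,adibi}. Since $\gamma<1$, induction shows that $B_t^+$ is bounded. Taking upper limits then gives $\limsup B_t^+\le\Lambda/(1-\gamma)$. The same argument with \eqref{eq:minus} gives $B_t^-\to0$. This proves the first claim.

For the second claim, fix $a$ and put $w_k=(A_s\bar y_k)(a)-\tilde Q_k(a)$. By \eqref{eq:sync} and \eqref{eq:uv},
$$w_{k+1}\le(1-\alpha_k)w_k+\alpha_k(\gamma d_k^-+\|e_k\|).$$
Since $B_t^-\to0$, Lemma~\ref{lem:window} gives $w_k\le o(1/\beta_k)$. Therefore, at every $s\in\mathcal S_\infty$,
$$\max_a(A_s\bar y_k)(a)\le V^*(s)+\varepsilon_t+o(\ell_t^{-p}).$$
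The left side is the best-response Bellman operator applied to $V^*$. This operator is monotone and a $\gamma$-contraction, which gives the claim for $\bar y$. The argument for $\bar x$ is symmetric.
\end{proof}

\textbf{Discussion.} A single table with a single step-size sequence suffices for exact convergence. In \cite{sayin}, exact convergence also requires every state to be reachable under \emph{every} sequence of actions. Slow cooling is hard to avoid with Boltzmann exploration. If $\beta_k/\log k\to\infty$, an action that trails by a constant is played only finitely often.

\section{Analysis of the Last Iterate for Episodic Games}\label{sec:last}
We now turn to the policies being played. The players' value errors at the next state add a general-sum perturbation to $A_s$. By Lemma~\ref{lem:stage}, it is at most of the order of the temperature at that state. We keep later layers colder, so that it is negligible next to the temperature at $s$.

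Write $A=A_s$, and define $f_k$ and $f_k'$ by
\begin{equation}
\begin{aligned}
\tilde Q_{k+1}&=\tilde Q_k+\alpha_k(A\tilde y_k-\tilde Q_k+f_k),\\
\tilde R_{k+1}&=\tilde R_k+\alpha_k(-A^\top\tilde x_k-\tilde R_k+f_k').
\end{aligned}\label{eq:pert}
\end{equation}
Let $\delta_k=\max\{\|f_k\|,\|f_k'\|\}$, which is bounded. We use the cross-entropy
$$C(\hat z,z)=\KL(\hat z\|z)+\Ent(\hat z),$$
which is linear in $\hat z$. The divergence from the logit equilibrium is the Lyapunov function used for the importance-weighted dynamics in \cite{leonardos}.

\begin{lemma}\label{lem:step}
Under the hypothesis of Lemma~\ref{lem:error}, uniformly over all pairs $\hat z=(\hat x,\hat y)$,
\begin{align*}
C(\hat z,\tilde z_{k+1})\le{}&(1-\alpha_k)C(\hat z,\tilde z_k)+\alpha_k\Ent(\tilde z_k)\\
&+\alpha_k\beta_k\big(\tilde x_k^\top A\hat y-\hat x^\top A\tilde y_k\big)\\
&+\alpha_k\beta_k\delta_k\|\tilde z_k-\hat z\|_1\\
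&+O(\alpha_k^2\beta_k^2+\beta_{k+1}-\beta_k).
\end{align*}
\end{lemma}
\begin{proof}
Player~1 contributes $\Psi(\phi_k)-\langle\hat x,\phi_k\rangle$ to $C$, where $\phi_k=\beta_k\tilde Q_k$. By \eqref{eq:pert},
$$\phi_{k+1}-\phi_k=\alpha_k(\beta_kA\tilde y_k-\phi_k+\beta_kf_k)+O(\beta_{k+1}-\beta_k).$$
By \eqref{eq:smooth}, the contribution increases by at most $\langle\tilde x_k-\hat x,\phi_{k+1}-\phi_k\rangle+\frac12\|\phi_{k+1}-\phi_k\|^2$. Also,
$$-\langle\tilde x_k-\hat x,\phi_k\rangle=\Ent(\tilde x_k)+\langle\hat x,\log\tilde x_k\rangle.$$
Add the corresponding bound for player~2. The two terms $\pm\tilde x_k^\top A\tilde y_k$ cancel.
\end{proof}

As $\beta_k$ grows, the natural reference point $z^{\beta_k}$ moves. We avoid estimating its speed by using a reference point that slides along a fixed segment toward $z^*$.

\begin{lemma}\label{lem:last}
Suppose Assumptions~\ref{as:form} and \ref{as:slow} hold and $\delta_k=o(1/\beta_k)$. If $p_s>0$, then $z_k\to z^*$. If $p_s=0$, then $z_k\to z^{\beta_0}$.
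\end{lemma}
\begin{proof}
Suppose $p_s>0$ and fix $\rho>0$. For large $k$, put
$$\lambda_k=\rho/\beta_k\le1,\qquad\hat z_k=(1-\lambda_k)z^*+\lambda_kz^\rho.$$
Since $z^*$ is a saddle point, $x^\top Ay^*-(x^*)^\top Ay\le0$ for all $(x,y)$. Combining this with \eqref{eq:qre} for $z^\rho$ gives
$$\beta_k\big(\tilde x_k^\top A\hat y_k-\hat x_k^\top A\tilde y_k\big)\le\Ent(z^\rho)-\Ent(\tilde z_k).$$

We next check that the remaining terms are $o(\alpha_k)$. Since $p_s<1-\theta$,
$$\beta_{k+1}-\beta_k\le\beta_k/(k\ell_k)=o(\alpha_k).$$
Also, $\alpha_k\beta_k^2\to0$. The logarithms of the entries of $\tilde z_{k+1}$ are $O(\beta_k)$. So replacing $\hat z_k$ by $\hat z_{k+1}$ changes $C(\cdot,\tilde z_{k+1})$ by
$$O\big(\beta_k(\lambda_k-\lambda_{k+1})\big)=O(1/(k\ell_k))=o(\alpha_k).$$

By Lemma~\ref{lem:step}, $C_k=C(\hat z_k,\tilde z_k)$ therefore satisfies
$$C_{k+1}\le(1-\alpha_k)C_k+\alpha_k\big(\Ent(z^\rho)+o(1)\big).$$
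As $\sum\alpha_k=\infty$, we get $\limsup C_k\le\Ent(z^\rho)$. Cross-entropies are nonnegative, so $C_k\ge(1-\lambda_k)C(z^*,\tilde z_k)$. Since $\lambda_k\to0$,
$$\limsup_{k\to\infty}\KL(z^*\|\tilde z_k)\le\Ent(z^\rho)-\Ent(z^*).$$
Let $\rho\to\infty$ and use \eqref{eq:ent}. Pinsker's inequality and \eqref{eq:tilde} give $z_k\to z^*$.

If $p_s=0$, take $\rho=\beta_0$ and $\lambda_k=1$. The bound on $\limsup C_k$ then says that $\KL(z^{\beta_0}\|\tilde z_k)\to0$.
\end{proof}

\begin{theorem}\label{thm:last}
Consider an episodic game. Suppose Assumptions~\ref{as:form} and \ref{as:slow} hold with $p_s=p_h$ on layer $h$, where $0<p_1<\dots<p_H$. Then, almost surely, the following hold at every state $s$ that is reachable from the initial state under some choice of actions.
\begin{enumerate}
\item $|\Delta_1^{t_k}(s)|+|\Delta_2^{t_k}(s)|=O(\ell_k^{-p_h})$, where $h$ is the layer of $s$.
\item The current policies $(x_k,y_k)$ converge to the maximum-entropy saddle point of $A_s$.
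\end{enumerate}
Thus play converges to a Markov perfect equilibrium. In a matrix game with $p_1=0$ instead, play converges almost surely to $z^{\beta_0}$.
\end{theorem}
\begin{proof}
The initial state is visited infinitely often. By Lemma~\ref{lem:count}, so is every reachable state.

We prove the first claim by backward induction on $h$, together with the bound $d_k^\pm=o(1/\beta_k)$. For $h=H$, we have $d_k^\pm=0$. For $h<H$, each successor of $s$ has been visited at least $k^{1-o(1)}$ times before $t_k$. The induction hypothesis therefore gives
$$d_k^\pm=O(\ell_k^{-p_{h+1}})=o(1/\beta_k).$$
In both cases, Lemma~\ref{lem:stage} yields the first claim at $s$.

Now compare \eqref{eq:pert} with \eqref{eq:sync} and \eqref{eq:uv}. We have
$$\|f_k\|\le\|e_k\|+d_k^-+d_k^++\|A(y_k-\tilde y_k)\|.$$
Each term is $o(1/\beta_k)$, by Lemma~\ref{lem:error}, the bound above, and \eqref{eq:tilde}. The same holds for $f_k'$. Lemma~\ref{lem:last} gives the remaining claims.
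\end{proof}

\textbf{Discussion.} Theorem~\ref{thm:last} needs no averaging, no forced exploration, and no uniqueness of the equilibrium. Against a stationary opponent, the same learner is an instance of Q-learning that is greedy in the limit with infinite exploration, so it learns a best response \cite{watkins,singh}. In episodic zero-sum games, Q-learning is therefore both rational and convergent in the sense of \cite{bowling}. The ordering of temperatures uses the absence of cycles among the states. Whether the last iterate also converges in every discounted game remains open.

\section{Analysis of Harmonic Step-Sizes for Matrix Games}\label{sec:harm}
Between Proposition~\ref{prop} and Theorem~\ref{thm:last} lies the classical choice $\alpha_\nu=c/\nu$. Here $c_k=c$ does not tend to zero, so the coefficient in \eqref{eq:err} does not vanish. However, it multiplies a quantity that is zero at equilibrium. As in the strongly monotone analysis of \cite{adibi}, the contraction can then absorb the error.

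\begin{theorem}\label{thm:harm}
Consider a matrix game with a fixed $\beta\ge1$. Let $\alpha_\nu=c/\nu$ with $0<c\le1/(100K\beta^3)$, where $K$ is the constant of Lemma~\ref{lem:error}. Then, almost surely,
$$\|z_k-z^\beta\|_1=O(k^{-c/4}).$$
\end{theorem}
\begin{proof}
Assumption~\ref{as:form} holds with $\theta=p_s=0$, and Lemma~\ref{lem:error} applies. Define
\begin{align*}
J_k&=\KL(z^\beta\|\tilde z_k),\qquad\sigma_k=\|\tilde z_k-z^\beta\|_1,\\
E_k&=\max\big\{\|\tilde Q_k-Ay^\beta\|,\ \|\tilde R_k+A^\top x^\beta\|\big\},
\end{align*}
and let $L_k=J_k+E_k^2/32$. Pinsker's inequality gives $\sigma_k^2\le4J_k$.

Here $u_k=Ay_k$, and the entries of $A$ lie in $[-1,1]$. With $\zeta=Kc\beta^2$, the bounds \eqref{eq:err} and \eqref{eq:tilde} give $\delta_k\le\zeta(\sigma_k+E_k)+O(k^{-1/4})$. Consequently,
\begin{equation}
\delta_k^2\le96\zeta^2L_k+O(k^{-1/2}).\label{eq:delta}
\end{equation}

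Apply Lemma~\ref{lem:step} with $\hat z=z^\beta$, and use \eqref{eq:qre} and $\beta\delta_k\sigma_k\le J_k/8+8\beta^2\delta_k^2$. This gives
$$J_{k+1}\le(1-\alpha_k)J_k+\alpha_k\big(J_k/8+8\beta^2\delta_k^2\big)+O(k^{-2}).$$
From \eqref{eq:pert}, $E_{k+1}\le(1-\alpha_k)E_k+\alpha_k(\sigma_k+\delta_k)$. By convexity of the square,
$$E_{k+1}^2\le(1-\alpha_k)E_k^2+\alpha_k(8J_k+2\delta_k^2).$$
Combining the last two displays,
$$L_{k+1}\le\big(1-\tfrac58\alpha_k\big)L_k+9\alpha_k\beta^2\delta_k^2+O(k^{-2}).$$
Since $\beta\zeta\le1/100$, we have $9\cdot96\,\beta^2\zeta^2\le1/8$. By \eqref{eq:delta},
$$L_{k+1}\le\Big(1-\frac{c}{2k}\Big)L_k+O(k^{-3/2}).$$
As $c<1$, this implies $L_k=O(k^{-c/2})$. Pinsker's inequality and \eqref{eq:tilde} finish the proof.
\end{proof}

\textbf{Discussion.} The convergence results of \cite{cms,bravo} restrict the temperature. Theorem~\ref{thm:harm} allows any temperature and restricts the constant in the step-size instead. Within the family $c\nu^{-\omega}$, the exponent $\omega=1$ thus marks a boundary. Below it, the mean dynamics can be unstable whatever the value of $c$. At it, a small $c$ gives convergence in every zero-sum matrix game.

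\end{document}
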